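# The Ensemble Complexity of Linear Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling explores by acting on one of $m$ models, each trained on its own permanently perturbed copy of the data. In $d$-dimensional linear bandits with horizon $T$, order $d\log T$ models are known to suffice and order $d$ to be necessary. Hwang and Oh recently went below $d\log T$ by changing the algorithm so that it periodically redraws its perturbations. We study the unmodified algorithm and show that the number of models it needs depends on how much the arm sets react to the learner. For fixed or oblivious arm sets, $O(d\log d+\log T)$ models give $\tilde O(d^{3/2}\sqrt T)$ regret with probability $1-1/T$, and $\Omega(d+\log T)$ are necessary. When arm sets may depend on earlier actions, $\Theta(d\log T)$ is the exact order. With fewer models the regret can be linear, even with two arms per round and noiseless rewards. Between these extremes, each bit of adaptivity costs a constant number of models. The upper bounds also hold for Rademacher and uniform perturbations.

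## 1 Introduction

Ensemble sampling (ES) was proposed by Lu and Van Roy [13] as an incremental substitute for Thompson sampling. Each model receives a random prior and one random perturbation per observation. These perturbations are never redrawn, so a model only has to be updated with new data. This persistence is the practical attraction of ES. It also causes the main theoretical difficulty, because the data depend on the same perturbations that must drive later exploration.

The cost of ES grows with the number of models, and two questions about that number have remained open.

The first is *how many models the algorithm needs*. Janz, Akhavan and Szepesvári [8] proved that order $d\log T$ models give $\tilde O(d^{3/2}\sqrt T)$ regret, and that $d/2$ models can give linear regret. It was not known whether the product of $d$ and $\log T$ reflects the algorithm or its analysis.

The second is *whether persistence has a price*. Hwang and Oh [6] obtained the same regret with $O(d\log d+d\log\log T+\log(1/\delta))$ models, where $\delta$ is the failure probability. Their algorithm redraws the whole ensemble whenever the Gram matrix doubles in some direction. It was not known whether this refresh is needed.

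We address both questions in terms of one parameter. An environment has *adaptivity at most $b$* if its sequence of arm sets always belongs to a predetermined family of at most $e^b$ sequences. Fixed and oblivious arm sets have $b=0$.

**Table 1.** Ensemble sizes at $\delta=1/T$. Here $d\log\log T\le d\log d+\log T$, so the iterated logarithm is absorbed. Upper bounds on regret omit logarithmic factors, and $c>0$ is a universal constant.

| Paper | Ensemble size | Regret | Algorithm | Arm sets |
|---|---|---|---|---|
| Janz et al. [7] | $d\log T$ | $d^{5/2}\sqrt T$ | symmetrized ES | fixed |
| Lee and Oh [12] | $K\log T$ | $d^{3/2}\sqrt T$ | ES | $K$ fixed arms |
| Janz et al. [8] | $d\log T$ | $d^{3/2}\sqrt T$ | ES | fixed |
| Janz et al. [8] | at most $d/2$ | $\Omega(T)$ | ES | fixed |
| Hwang and Oh [6] | $d\log d+\log T$ | $d^{3/2}\sqrt T$ | ES with refresh | adaptive |
| **Theorem 1** | $d\log d+\log T$ | $d^{3/2}\sqrt T$ | ES | fixed or oblivious |
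| **Theorem 1** | $\min\{d\log d+\log T+b,\ d\log T\}$ | $d^{3/2}\sqrt T$ | ES | adaptivity $b$ |
| **Theorem 2** | at most $c\min\{b,\ d\log T\}$ | $\Omega(T)$ | ES | adaptivity $b$, two arms |

Our contributions are the following.

- **For oblivious arm sets, no refresh is needed.** Unmodified ES has $\tilde O(d^{3/2}\sqrt T)$ regret with $O(d\log d+d\log\log T+\log(1/\delta))$ models. The arm sets need no regularity beyond compactness and boundedness.
- **For adaptive arm sets, $d\log T$ models are necessary.** This matches the upper bound up to a constant. The environment that proves it observes only the played arms. Together with [6], this separates ES from its refreshed version whenever $\log T\gg\log d$ and $d$ is large.
- **The transition is linear in the adaptivity.** For $b\ge d\log(d\log T)$, the required size is $\Theta(\min\{b,d\log T\}+\log(1/\delta))$.
- **Gaussian perturbations are not required.** A discrete-time argument replaces the Brownian embedding of [8]. It proves the exceedance bound conjectured there for Rademacher perturbations.

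One gap remains. For small $b$, our upper bound contains $d\log(d\log T)$ where the lower bound contains $d$.

### 1.1 Related Work

**Ensemble sampling.** Qin et al. [14] bounded the Bayesian regret of ES with large ensembles. The frequentist results in Table 1 rest on the principle, familiar from Thompson sampling [2, 3], that a constant fraction of the models should be optimistic. We use the exceedance frequencies of [8] to express this. We also use an observation of Hwang and Oh [6]: these frequencies are cheap to control while the Gram matrix stays comparable to a matrix that does not depend on the perturbations. They create such a matrix by refreshing. We show that ES stays close to a deterministic one on its own.

**Regression with adaptive designs.** Comparing a random design with a deterministic one goes back to the stability condition of Lai and Wei [10]. Our comparison is much coarser, but it is nonasymptotic and holds for all arm sets. In the other direction, Hamidi and Bayati [5] used adaptive bias to defeat uninflated Thompson sampling. Lattimore [11] showed that adaptive designs can increase the squared error in one direction by a factor of order $d\log T$. Our lower bound builds on the idea behind these constructions, which is to accumulate bias through adaptively tilted measurements. We must make all $m$ models pessimistic at once, with $O(m)$ decisions and without seeing them. Our potential function for this is in the tradition of online vector balancing [4, 15]. Jin [9] studies a different effect of adaptive arm sets, namely on the minimax regret.

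## 2 Preliminaries

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$ and use $\preceq$ for the positive semidefinite order. Logarithms are natural. The symbols $c$ and $C$ denote positive universal constants whose values may change between occurrences.

**Problem setup.** In round $t\le T$ the learner receives a nonempty compact subset $\mathcal X_t$ of the Euclidean unit ball of $\mathbb R^d$. It plays $x_t\in\mathcal X_t$ and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$, where $\|\theta^*\|_2\le S$. The noise $\eta_t$ is $1$-sub-Gaussian conditionally on everything that precedes it. With $x_t^*\in\arg\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle$, the regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\langle x_t^*-x_t,\theta^*\rangle .$$

The set $\mathcal X_t$ may depend on the entire past, including the learner's earlier randomization. The environment has *adaptivity at most $b$* if $(\mathcal X_1,\dots,\mathcal X_T)$ almost surely lies in a deterministic family of at most $e^b$ sequences. The value $b=\infty$ means no restriction. Random arm sets drawn before the interaction, such as i.i.d. contexts, reduce to $b=0$ by conditioning.

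## 3 Main Results

### 3.1 Algorithm

We analyze standard linear ES with a constant inflation level.

> **Algorithm 1: Linear ensemble sampling**
>
> **Inputs:** ensemble size $m$, regularization $\lambda\ge1$, inflation $\sigma>0$, perturbation law $Q$.
>
> Set $V_0=\lambda I$ and $\hat\theta_0=0$. For $j\le m$, set $s_0^j=\sqrt\lambda\,g^j$, where $g^j$ has independent coordinates with law $Q$.
>
> For $t=1,\dots,T$:
> 1. Let $\theta_{t-1}^j=\hat\theta_{t-1}+\sigma V_{t-1}^{-1}s_{t-1}^j$.
> 2. Receive $\mathcal X_t$ and draw $J_t$ uniformly from $\{1,\dots,m\}$.
> 3. Play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_{t-1}^{J_t}\rangle$ and observe $y_t$.
> 4. Set $V_t=V_{t-1}+x_tx_t^\top$ and $\hat\theta_t=V_t^{-1}\sum_{r\le t}x_ry_r$.
> 5. For each $j$, draw $\xi_t^j\sim Q$ and set $s_t^j=s_{t-1}^j+x_t\xi_t^j$.

All draws are independent of each other and of the past. Ties are broken by a fixed measurable rule.

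### 3.2 Regret Bound with Small Ensembles

**Assumption 1 (Perturbations).** The law $Q$ is symmetric, has variance one, and satisfies $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all $s\in\mathbb R$.

The standard Gaussian, Rademacher and unit-variance uniform laws all qualify.

**Theorem 1 (Sufficient ensemble size).** *There are universal constants $C_0,C$ with the following property. Let Assumption 1 hold, let $T\ge\max\{3,d\}$ and $\delta\in(0,1/2)$, and let the adaptivity be at most $b$. Put*

$$B=\min\{d\log(3d\log T)+b,\ d\log T\}+\log\frac1\delta,\qquad L=C_0B .$$

*If $12800L\le m\le e^L$ and $\sigma\ge160(4\sqrt L+\sqrt\lambda S)$, then with probability at least $1-\delta$,*

$$\mathrm{Regret}_T\le C\sigma\sqrt{BT\bigl(d\log T+\log(1/\delta)\bigr)} .$$

**Remark 1 (Regret rate).** Take $\lambda=S=1$, $\delta\ge1/T$, and the smallest permitted $m$ and $\sigma$. Then $m=O(B)$ and the regret is $O(B\sqrt{dT\log T})=\tilde O(d^{3/2}\sqrt T)$.

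**Discussion of Theorem 1.** For $b=0$, the ensemble size is the one announced in [6], now for the algorithm without refresh. At $\delta=1/T$ it is $O(d\log d+\log T)$, so the dimension and the horizon contribute additively. As in [6], this improves on $d\log T$ only when $\log T$ is large compared with $\log d$. For $b=\infty$, the theorem recovers the size in [8] and extends it to non-Gaussian perturbations. We have not optimized the constants.

### 3.3 Regret Analysis

The proof combines two implications. If the Gram matrix is comparable to a deterministic matrix, then the ensemble is well spread. If the ensemble has been well spread so far, then the next Gram matrix is comparable to a deterministic matrix. Induction keeps both properties true. Full proofs are in Appendix A.

#### 3.3.1 Exceedance Frequencies Near a Deterministic Matrix

The first two lemmas hold for arbitrary adaptive arm sets.

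**Lemma 1 (One direction and one scale).** *Fix $u\in\mathbb R^d$ and $A>0$. With probability at least $1-3e^{-m/6400}$, at every time $t$ with $A/2\le\|u\|_{V_t}^2\le A$, at least $m/6400$ members satisfy $\langle u,s_t^j\rangle\ge\|u\|_{V_t}/40$.*

Let $h_t^j=(\theta_t^j-\theta^*)/\sigma$ and $\Gamma=5\sqrt L$. Call time $t$ *good* if the following three conditions hold.

- **(G1)** $\|h_t^j\|_{V_t}\le\Gamma$ for every $j$.
- **(G2)** $\|\frac1m\sum_jh_t^j\|_{V_t}\le2$.
- **(G3)** For every $x\in\mathbb R^d$, at least $m/6400$ members satisfy $\langle x,h_t^j\rangle\ge\|x\|_{V_t^{-1}}/160$.

**Lemma 2 (Comparability implies a good ensemble).** *Let $m$ and $\sigma$ be as in Theorem 1. Fix a deterministic $U\succ0$ and $\rho\ge2$ with $d\log(1200\rho^2L)\le L$. With probability at least $1-6e^{-L}$, every time $t$ with $U\preceq V_t\preceq\rho U$ is good.*

The choice $U=\lambda I$, $\rho=1+T$ is always valid and costs $d\log T$ members. To do better, we need a more accurate prediction of $V_t$.

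#### 3.3.2 A Deterministic Reference Design

Write $\Delta_t(x)=\langle x_t^*-x,\theta^*\rangle/\sigma$ for the scaled gap of an arm. Set $W_0=\lambda I$ and

$$\bar x_t\in\arg\max_{x\in\mathcal X_t}\bigl\{\|x\|_{W_{t-1}^{-1}}-\Delta_t(x)\bigr\},\qquad W_t=W_{t-1}+\bar x_t\bar x_t^\top. \tag{1}$$

This is an upper confidence bound rule that knows $\theta^*$. It appears only in the analysis. Given the sequence of arm sets, it is deterministic.

Let $x_t^j$ be the arm that member $j$ would play in round $t$, and define

$$\ell_t^j=\|x_t^j\|_{V_{t-1}^{-1}},\qquad \bar\ell_t^{\,2}=\frac1m\sum_j(\ell_t^j)^2,\qquad \Lambda=4d\log(1+T)+2\log\frac4\delta .$$

**Lemma 3 (One round).** *If time $t-1$ is good, then for all $x\in\mathcal X_t$ and all $j$,*

$$\|x\|_{V_{t-1}^{-1}}\le C\bigl(\Gamma\bar\ell_t+\Delta_t(x)\bigr), \tag{2}$$

$$\Delta_t(x_t^j)\le\min\{2\Gamma,\ \Gamma\ell_t^j+C\Gamma^2\bar\ell_t\},\qquad \frac1m\sum_j\Delta_t(x_t^j)\le C\Gamma\bar\ell_t . \tag{3}$$

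Inequality (2) says that an arm with a small gap cannot be much more uncertain than the arms ES plays. Rule (1) has the same property. Both procedures play arms with small gaps, so each covers the arms of the other. The next lemma makes this precise.

**Lemma 4 (A good ensemble implies comparability).** *Suppose $\sum_{r\le t}\bar\ell_r^{\,2}\le\Lambda$ and times $0,\dots,t-1$ are good. Then*

$$\kappa^{-1}W_t\preceq V_t\preceq\kappa W_t,\qquad \kappa=CL^2\Lambda .$$

The distortion $\kappa$ is polynomial in $d$, $\log T$ and $\log(1/\delta)$. Lemma 2 charges only order $d\log\kappa$ members for it. A union bound over the possible arm-set sequences adds order $b$ members.

### 3.4 Lower Bound for Adaptive Arm Sets

Call a tuning *admissible* if $Q=\mathcal N(0,1)$, $\lambda\ge1$ and $\sqrt\lambda\le\sigma\le T^{1/5}$.

**Theorem 2 (Necessary ensemble size).** *There are universal constants $c,C$ with the following property. Let $d\ge3$, $T\ge d^C$ and $m\le c\,d\log T$, and fix any admissible tuning. There is an environment with $\|\theta^*\|_2\le1$ and noiseless rewards such that:*

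1. *each $\mathcal X_t$ has at most two arms and is a deterministic function of $x_1,\dots,x_{t-1}$;*
2. *the adaptivity is at most $Cm$;*
3. *with probability at least $3/4$, Algorithm 1 has $\mathrm{Regret}_T\ge T/4$.*

*The same holds if $\sigma$ is replaced by any deterministic schedule with values in $[\sqrt\lambda,T^{1/5}]$.*

**Proof sketch of Theorem 2.** Let $P\in\mathbb R^m$ list the members' normalized perturbations at a rewarding arm $e_0$. The environment aims to make every entry of $P$ negative. It then offers $\{0,e_0\}$, and the learner chooses $0$ forever.

Let $z\in\mathbb R^m$ list the normalized perturbations in another coordinate. By doubling the precision of that coordinate with a slightly tilted arm, the environment replaces $P$ by $P+a(\zeta-z)$. Here $\zeta$ is fresh Gaussian noise, and the scalar $a$ may be chosen after seeing $z$. The horizon leaves room for order $d\log T$ such moves.

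Shifting all entries equally would take order $m\log m$ moves, which is too many for a tight bound. We instead use the potential $\Phi_\beta(P)=\sum_je^{\beta(P_j+1)}$ and double $\beta$ whenever that lowers it sufficiently. When doubling does not help, the gradient is large enough for one well-chosen sign to reduce $\sqrt{\Phi_\beta}$ by order $m^{-1/2}$ in expectation. Hence $O(m)$ moves suffice.

The environment obtains the information it needs by offering very short arms. The learner's choices reveal the ensemble while barely changing it. Appendix B gives the full proof.

For fixed arm sets, we combine the span argument of [8] with an elementary two-arm example.

**Proposition 3 (Fixed arm sets).** *Let $T\ge C$, $\delta\le1/4$ and $m\le c(d+\log\log T+\log(1/\delta))$. For every admissible tuning, some instance with a fixed arm set and $\|\theta^*\|_2\le1$ has $\mathrm{Regret}_T\ge T^{3/4}/2$ with probability greater than $\delta$.*

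Define $m^\star$ as the smallest $m$ for which some admissible tuning achieves $\mathrm{Regret}_T<T^{2/3}$ with probability at least $1-\delta$ in every environment with $S=1$ and adaptivity at most $b$.

**Corollary 4 (Ensemble complexity).** *For $d\ge3$, $T\ge d^C$ and $1/T\le\delta\le1/4$,*

$$c\Bigl(\min\{d+b,\ d\log T\}+\log\frac{\log T}{\delta}\Bigr)\le m^\star\le C\Bigl(\min\{d\log(d\log T)+b,\ d\log T\}+\log\frac1\delta\Bigr).$$

*In particular, $m^\star=\Theta(d\log T)$ for unrestricted arm sets.*

*Proof.* When $T\ge d^C$, the tuning of Remark 1 with Gaussian $Q$ is admissible and its regret bound is below $T^{2/3}$. This gives the upper bound. Theorem 2 excludes $m\le c\min\{b,d\log T\}$, and Proposition 3 supplies the other terms of the lower bound. ∎

## 4 Conclusion

The number of models that linear ensemble sampling needs is governed by the adaptivity of its environment. At failure probability $1/T$, it is the sum $d+\log T$ for oblivious arm sets, up to a factor $\log d$ on the first term. It is the product $d\log T$ when arm sets respond to the learner. In that case, refreshing as in [6] achieves an ensemble size that no admissible tuning of the persistent algorithm can match once $d$ and $\log T/\log d$ are large.

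We do not know whether the remaining logarithmic factor for oblivious arm sets can be removed. We also leave open whether unmodified ES attains the finite-arm rate $\tilde O(d\sqrt{T\log K})$ with $\tilde O(d)$ models.

## Appendix A. Regret Analysis with Small Ensembles

We treat the prior as $d$ extra rounds before round 1. Their arms are $\sqrt\lambda$ times the basis vectors, and their perturbations are the coordinates of $g^j$. Sums that include these rounds give $s_t^j=\sum_rx_r\xi_r^j$ and $V_t=\sum_rx_rx_r^\top$. We use this convention in Sections A.1 and A.2 only.

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/p$ with probability at most $p$.

### A.1 Proof of Lemma 1

Rescale $u$ so that $A=1$. Let $D_r=\langle u,x_r\rangle$, which is determined before $\xi_r^1,\dots,\xi_r^m$ are drawn. Replace $D_r$ by zero from the first index at which $\sum D_r^2$ would exceed $1$. This keeps the coefficients predictable and changes nothing at the times in the statement.

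Put $Y_t^j=\sum_{r\le t}D_r\xi_r^j$ and $A_t=\sum_{r\le t}D_r^2\le1$. We control three averages over members, uniformly in $t$.

**Step 1: The mean.** For each $w\in\mathbb R^m$, the process $\exp(\langle w,Y_t\rangle-A_t\|w\|_2^2/2)$ is a supermartingale. Taking every entry of $w$ equal to $-1/40$ gives

$$\tfrac1m\textstyle\sum_jY_t^j\ge-\tfrac1{40}\quad\text{for all }t,$$

except with probability $e^{-m/3200}$.

**Step 2: The second moment.** Averaging the same process over $w\sim\mathcal N(0,I_m)$ gives the supermartingale

$$(1+A_t)^{-m/2}\exp\Bigl(\frac{\|Y_t\|_2^2}{2(1+A_t)}\Bigr).$$

Except with probability $e^{-m/2}$, it stays below $e^{m/2}$. In that case $\|Y_t\|_2^2\le2(1+\log2)m\le4m$ for all $t$.

**Step 3: Spread.** Let $\varphi(s)=\mathbb E\cos(s\xi)$. Expanding the bound of Assumption 1 at zero gives $\mathbb E\xi^4\le3$. Therefore $1-s^2/2\le\varphi(s)\le1-3s^2/8$ for $|s|\le1$, and

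$$\Pi_t:=\prod_{r\le t}\varphi(D_r)\in\bigl[\tfrac12,\ e^{-3A_t/8}\bigr].$$

By the symmetry of $Q$, the process $Z_t=\frac1{m\Pi_t}\sum_j\cos Y_t^j$ is a martingale that starts at $1$. Given the past, its increment is the average of $m$ independent centered terms. Each is a $2|D_t|$-Lipschitz function of one $\xi_t^j$.

If $f$ is $\omega$-Lipschitz and $\xi'$ is an independent copy of $\xi$, then Jensen's inequality and symmetry give

$$\mathbb Ee^{s(f(\xi)-\mathbb Ef(\xi))}\le\mathbb E\cosh\bigl(s(f(\xi)-f(\xi'))\bigr)\le\mathbb E\cosh\bigl(s\omega(\xi-\xi')\bigr)\le e^{s^2\omega^2}.$$

Hence $\exp(s(Z_t-1)-4s^2A_t/m)$ is a supermartingale. With $s=m/160$, we get $Z_t\le1.05$ for all $t$, except with probability $e^{-m/6400}$.

When $A_t\ge1/2$, it follows that $\frac1m\sum_j\cos Y_t^j\le1.05e^{-3/16}<7/8$. Since $1-\cos y\le|y|$, we obtain $\frac1m\sum_j|Y_t^j|\ge1/8$.

**Combining the three events.** Suppose $A_t\ge1/2$, and let $p$ be the fraction of members with $Y_t^j\ge1/40$. Steps 1 and 3 give the first inequality below. Step 2 and Cauchy–Schwarz give the second:

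$$\frac1{20}=\frac12\Bigl(\frac18-\frac1{40}\Bigr)\le\frac1m\sum_j\max\{Y_t^j,0\}\le\frac1{40}+2\sqrt p .$$

Thus $p\ge1/6400$. Since $A_t\le1$, the lemma follows. ∎

### A.2 Proof of Lemma 2

**Step 1: Norms.** Apply Lemma 7 of Appendix D, with regularizer $U$ and failure probability $e^{-2L}$, to the $m+2$ processes

$$s_t^1,\ \dots,\ s_t^m,\qquad m^{-1/2}\textstyle\sum_js_t^j,\qquad \sum_{r=1}^tx_r\eta_r .$$

Each has $1$-sub-Gaussian multipliers and a design matrix bounded by $V_t$. If $U\preceq V_t\preceq\rho U$, then $U+V_t\preceq2V_t$, and the log-determinant ratio is at most $d\log(1+\rho)\le L$. So at such times each process has squared $V_t^{-1}$-norm at most $2(L+4L)\le16L$. The total failure probability is at most $(m+2)e^{-2L}\le3e^{-L}$.

In particular,

$$\|\hat\theta_t-\theta^*\|_{V_t}\le4\sqrt L+\sqrt\lambda S\le\sigma/160. \tag{4}$$

Since $h_t^j=(\hat\theta_t-\theta^*)/\sigma+V_t^{-1}s_t^j$ and $4\sqrt{L/m}\le1$, conditions (G1) and (G2) follow.

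**Step 2: All directions.** Take a net of the sphere $\{\|u\|_U=1\}$ with $U$-radius $1/(400\sqrt{\rho L})$ and at most $(1200\sqrt{\rho L})^d$ points. At the times under consideration, $\|u\|_{V_t}^2\in[1,\rho]$ on this sphere. This range is covered by at most $\rho$ intervals of the form $[A/2,A]$.

There are at most $e^L$ pairs of a net point and an interval. Lemma 1 holds for all of them except with probability $3e^{L-m/6400}\le3e^{-L}$.

Given $u$ on the sphere, let $u'$ be a nearest net point. Then $\|u-u'\|_{V_t}\le1/(400\sqrt L)$. Every member counted by Lemma 1 for $u'$ satisfies

$$\langle u,s_t^j\rangle\ge\frac{\|u'\|_{V_t}}{40}-\frac1{100}\ge\frac{\|u\|_{V_t}}{40}-\frac1{16000}-\frac1{100}\ge\frac{\|u\|_{V_t}}{80}.$$

By homogeneity, the resulting frequency bound holds for all $u$. Taking $u=V_t^{-1}x$ and using (4) gives (G3). ∎

### A.3 Proof of Lemma 3

Drop the time indices. Since $x^j$ is greedy for $\theta^j$, every $x\in\mathcal X$ satisfies

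$$\Delta(x^j)-\Delta(x)\le\langle x^j-x,h^j\rangle\le\Gamma\ell^j-\langle x,h^j\rangle. \tag{5}$$

Among the at least $m/6400$ members that (G3) provides for $x$, one has $\ell^j\le80\bar\ell$. For that member, (5) and $\Delta(x^j)\ge0$ give

$$\|x\|_{V^{-1}}/160\le80\Gamma\bar\ell+\Delta(x).$$

This is (2). In particular, $\|x^*\|_{V^{-1}}\le C\Gamma\bar\ell$.

Now take $x=x^*$ in (5). By (G1), $\Delta(x^j)\le\Gamma(\ell^j+\|x^*\|_{V^{-1}})$. Both norms are at most $1$ because $\lambda\ge1$, and the first part of (3) follows. Averaging (5) over $j$ and using (G2) instead gives

$$\tfrac1m\textstyle\sum_j\Delta(x^j)\le\Gamma\bar\ell+2\|x^*\|_{V^{-1}}\le C\Gamma\bar\ell .\qquad∎$$

### A.4 Proof of Lemma 4

Let $\omega_r=\|\bar x_r\|_{W_{r-1}^{-1}}$ and $\ell_r=\|x_r\|_{V_{r-1}^{-1}}$. Lemma 8 of Appendix D gives $\sum_r\omega_r^2\le\Lambda$ and $\sum_r\ell_r^2\le\Lambda$. Comparing $\bar x_r$ with $x_r$ and with $x_r^*$ in (1) gives

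$$\|x_r\|_{W_{r-1}^{-1}}\le\omega_r+\Delta_r(x_r),\qquad \Delta_r(\bar x_r)\le\omega_r. \tag{6}$$

By (3) and the first inequality of (6),

$$\operatorname{tr}(W_t^{-1}V_t)\le d+\sum_{r=1}^t\|x_r\|_{W_{r-1}^{-1}}^2\le d+C\sum_{r=1}^t\bigl(\omega_r^2+\Gamma^2\ell_r^2+\Gamma^4\bar\ell_r^{\,2}\bigr)\le C\Gamma^4\Lambda .$$

By (2) and the second inequality of (6),

$$\operatorname{tr}(V_t^{-1}W_t)\le d+\sum_{r=1}^t\|\bar x_r\|_{V_{r-1}^{-1}}^2\le d+C\sum_{r=1}^t\bigl(\Gamma^2\bar\ell_r^{\,2}+\omega_r^2\bigr)\le C\Gamma^2\Lambda .$$

Both matrix products have positive eigenvalues, so each trace bounds the largest one. ∎

### A.5 Proof of Theorem 1

**Step 1: Average uncertainty.** We have $\ell_t^2\in[0,1]$, and its conditional mean before $J_t$ is drawn is $\bar\ell_t^{\,2}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{r\le t}(\bar\ell_r^{\,2}/2-\ell_r^2)$ is a supermartingale. With Lemma 8, this gives

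$$\sum_{t\le T}\bar\ell_t^{\,2}\le\Lambda \tag{7}$$

except with probability $\delta/4$.

**Step 2: All times are good.** In this step the constants $C$ do not depend on $C_0$. Both $d$ and $d\log d$ are at most $B$. Using $\log x\le\sqrt x$,

$$d\log L\le d\log d+\sqrt{dL}\le(1+\sqrt{C_0})B. \tag{8}$$

Suppose first that the minimum in $B$ equals $d\log T$. Take $U=\lambda I$ and $\rho=1+T$, so that $U\preceq V_t\preceq\rho U$ always holds. By (8), the hypothesis of Lemma 2 holds for large $C_0$, and $6e^{-L}\le\delta/4$. Thus all times are good except with probability $\delta/4$.

Otherwise $B=d\log(3d\log T)+b+\log(1/\delta)$. For each of the at most $e^b$ possible arm-set sequences, construct the design (1). Mark time $0$, and then mark each time $t$ at which $W_t\not\preceq2W_\tau$, where $\tau$ is the previous mark. The determinant at least doubles between marks, so there are at most $1+d\log_2(1+T)\le\Lambda$ marks.

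Let $\mathcal U$ be the set of matrices $W_\tau/\kappa$ over all sequences and marks. It is deterministic and has at most $e^b\Lambda$ elements. Set $\rho=2\kappa^2$. Since $\Lambda\le C(d\log T)L$, inequality (8) gives

$$d\log(1200\rho^2L)+\log\frac{24e^b\Lambda}{\delta}\le C\sqrt{C_0}\,B\le L$$

for large $C_0$. So the conclusion of Lemma 2 holds for all $U\in\mathcal U$ except with probability $\delta/4$.

Work on this event and on (7). Suppose that all times before $t$ are good, which is vacuous for $t=0$. Let $\tau\le t$ be the latest mark of the realized sequence. Lemma 4 gives

$$W_\tau/\kappa\preceq V_t\preceq2\kappa W_\tau=\rho\,W_\tau/\kappa .$$

Hence time $t$ is good. By induction, all times are good.

**Step 3: Regret.** Let $G_t=\Delta_t(x_t)\mathbf 1\{t-1\text{ is good}\}/(2\Gamma)$. By (3), $G_t\in[0,1]$, and its conditional mean $\mu_t$ before $J_t$ is drawn is at most $C\bar\ell_t$.

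Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{r\le t}(G_r-2\mu_r)$ is a supermartingale. Outside a further event of probability $\delta/4$, inequality (7) and Cauchy–Schwarz give

$$\sum_{t\le T}G_t\le\min\{T,\ C\sqrt{T\Lambda}+\Lambda\}\le C\sqrt{T\Lambda}.$$

On all three events, $\mathrm{Regret}_T=2\Gamma\sigma\sum_tG_t\le C\sigma\sqrt{LT\Lambda}$. ∎

## Appendix B. Lower Bound for Adaptive Arm Sets

Name the coordinates of $\mathbb R^d$ as follows: a *target* $e_0$, *sources* $e_1,\dots,e_{d-2}$, and a *calibration* coordinate $e_\circ$. Set $\theta^*=(e_0+e_\circ)/2$ and

$$M=\max\{m,M_0\},\qquad a_0=c_1/\sqrt M,\qquad N=\lceil360M/c_1\rceil,\qquad \iota=M^{-2}.$$

We fix the universal constants in this order: first a small $c_1\le10^{-4}$, then a large integer $M_0$, and finally the constants $c,C$ of Theorem 2. In particular,

$$2Na_0^2\le0.1,\qquad M\le d\log T,\qquad N\le\tfrac{d-2}{10}\log_4T. \tag{9}$$

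Under a schedule, $\sigma$ denotes the value used in the current round.

We first analyze an *ideal process* in which the environment can spend a round on a *probe*. It names a vector $v\ne0$ and learns whether $\langle v,\theta^{J_t}\rangle>0$, while the learner's state stays unchanged. Section B.4 replaces probes by real rounds.

The environment begins by offering $\{e_\circ\}$ for $\lceil T/4\rceil$ rounds.

### B.1 Moving the Target Predictions

Until the final phase, every later round that is not a probe offers a single arm in the span of $e_0$ and one source. So the only nonzero off-diagonal entries of the Gram matrix $V$ are those linking the target to a source. Define

$$v_l=V_{ll},\qquad r_l=V_{0l}/v_l,\qquad u_0=e_0-\sum_lr_le_l,\qquad q=V_{00}-\sum_lv_lr_l^2 .$$

Then $Vu_0=qe_0$. Define vectors in $\mathbb R^m$ by

$$P_j=\langle u_0,s^j\rangle/\sqrt\lambda,\qquad z^l_j=\langle e_l,s^j\rangle/\sqrt{v_l}.$$

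Initially $q=\lambda$ and $P\sim\mathcal N(0,I_m)$. Rewards are noiseless, so $\hat\theta=\theta^*-\lambda V^{-1}\theta^*$ and

$$q\,\langle e_0,\theta^j\rangle=\tfrac12(q-\lambda)+\sigma\sqrt\lambda\,P_j. \tag{10}$$

A *move on source $l$ with parameter $a$* offers the single arm

$$\sqrt{v_l/n}\,\bigl(e_l+(r_l+\alpha)e_0\bigr),\qquad \alpha=2a\sqrt{\lambda/v_l},$$

for $n=\lceil2v_l\rceil$ rounds. Here $v_l$ and $r_l$ are the values before the move.

**Lemma 5 (Effect of a move).** *A move doubles $v_l$, leaves the other sources unchanged, and yields*

$$P'=P+a(\zeta-z^l),\qquad (z^l)'=(z^l+\zeta)/\sqrt2,\qquad q'=q+2\lambda a^2,$$

*where $\zeta\sim\mathcal N(0,I_m)$ is independent of the past.*

*Proof.* Let $\zeta_j$ be $n^{-1/2}$ times the sum of member $j$'s perturbations during the move. Coordinate $l$ of $s^j$ increases by $\sqrt{v_l}\zeta_j$, and coordinate $0$ increases by $(r_l+\alpha)\sqrt{v_l}\zeta_j$. Also $v_l'=2v_l$ and $r_l'=r_l+\alpha/2$. This gives the formula for $(z^l)'$, together with

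$$\sqrt\lambda(P'-P)=\sqrt{v_l}\bigl[(r_l+\alpha)\zeta-(r_l+\tfrac\alpha2)(z^l+\zeta)+r_lz^l\bigr]=\tfrac\alpha2\sqrt{v_l}\,(\zeta-z^l),$$

$$q'-q=v_l\bigl[(r_l+\alpha)^2-2(r_l+\tfrac\alpha2)^2+r_l^2\bigr]=v_l\alpha^2/2 .\qquad∎$$

The strategy below has at most $N$ steps and cycles through the sources. Each step makes two moves on one source, the first with $a=0$ and the second with $|a|\le a_0$. By (9) and $\lambda\le T^{2/5}$, throughout these steps

$$v_l\le4\sqrt T,\qquad q\le1.1\lambda,\qquad |r_l+\alpha|\le2a_0\sum_{k\ge0}2^{-k/2}\le1,\qquad V_{00}\le4d\sqrt T. \tag{11}$$

So all these arms have norm at most one, and the moves take at most $12d\sqrt T$ rounds.

### B.2 Reading the Ensemble

A *reading* estimates the sorted entries of $Z=P-az^l$, for a given $|a|\le a_0$. We have $Z_j=\langle u,s^j\rangle$ with $u=u_0/\sqrt\lambda-ae_l/\sqrt{v_l}$, and $\|u\|_V^2=q/\lambda+a^2\le2$.

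For each $\tau$ in the grid $\{-M,-M+\iota,\dots,M\}$, probe $M^3$ times with

$$v=Vu-\frac{\langle Vu,\hat\theta\rangle+\sigma\tau}{\hat\theta_\circ}\,e_\circ .$$

The environment can compute $v$, because $V$ and $\hat\theta$ depend only on its own moves. Estimate the $k$-th largest entry of $Z$ by the largest $\tau$ whose fraction of positive answers is at least $(k-\frac12)/m$. If there is no such $\tau$, use $-M$. Call the reading *accurate* if all $m$ estimates are within $2\iota$ of the true values.

To verify accuracy, suppose that

$$\|Z\|_\infty\le M/2,\qquad \max_j|s_\circ^j|\le M^{1/4}\sqrt{V_{\circ\circ}}. \tag{12}$$

A direct calculation gives

$$\frac{\langle v,\theta^j\rangle}{\sigma}=Z_j-\tau-\frac{\langle Vu,\hat\theta\rangle+\sigma\tau}{\hat\theta_\circ}\cdot\frac{s_\circ^j}{V_{\circ\circ}} .$$

Here $\hat\theta_\circ\ge1/4$ and $V_{\circ\circ}\ge T/4$. Moreover,

$$|\langle Vu,\hat\theta\rangle|=\tfrac12|u^\top(V-\lambda I)e_0|\le\|u\|_V\sqrt{V_{00}}.$$

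So the last term in the score has magnitude at most $C(\sqrt d\,T^{1/4}+MT^{1/5})M^{1/4}T^{-1/2}$. This is at most $\iota$ when $T\ge d^C$.

Let $F(\tau)$ be the fraction of entries of $Z$ above $\tau$. Given the state, the probes at level $\tau$ are independent, and each is positive with probability between $F(\tau+\iota)$ and $F(\tau-\iota)$. By Hoeffding's inequality, the observed fraction lies within $1/(4M)$ of this interval except with probability $2e^{-M/8}$.

Suppose this holds at every level, and let $\tau$ be the $k$-th estimate. By (12), the level $-M$ qualifies and the level $M$ does not. Since $\tau$ qualifies and $\tau+\iota$ does not,

$$F(\tau-\iota)>\frac{k-1}m,\qquad F(\tau+2\iota)<\frac km.$$

The $k$-th largest entry therefore lies in $(\tau-\iota,\tau+2\iota]$, and the reading is accurate. Each reading takes at most $3M^6$ rounds.

### B.3 Making Every Member Pessimistic

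Let $\Phi_\beta(Z)=\sum_je^{\beta(Z_j+1)}$, and let $\hat\Phi_\beta(Z)$ be the same expression evaluated on a reading of $Z$. Start with $\beta=1$. Step $k=1,\dots,N$ uses the next source $l$ and proceeds as follows.

1. Read $P$. If every estimate is at most $-1/2$, stop. Otherwise, double $\beta$ as long as $\hat\Phi_{2\beta}(P)\le\frac34\hat\Phi_\beta(P)$.
2. Move on source $l$ with parameter $0$. Call its vector $z^{\rm old}$ before this move and $z$ after it.
3. Read $P-az$ for both $a=\pm a_0/\beta$. Move with the value of $a$ that has the smaller $\hat\Phi_\beta(P-az)$, taking the positive one in a tie.

The parameter $\beta$ stays small. At a doubling, the largest summand $\hat w$ of $\hat\Phi_\beta(P)$ satisfies $\hat w^2\le M\hat w$ and $\hat w\ge e^{\beta/2}$. Hence $\beta\le4\log M$ at all times, whether or not the readings are accurate.

**Lemma 6 (Steering).** *With probability at least $0.8$, the procedure stops in item 1 with $\max_jP_j\le-1/4$.*

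*Proof.* **Step 1: Exceptional events.** The rounds allotted to each step, and the source components of the arms, are fixed in advance. We can therefore define the vectors $z^{\rm old}$, $z$ and $\zeta$ for all $N$ steps from the perturbations, even if the procedure stops early. Each of them is marginally $\mathcal N(0,I_m)$.

Consider these vectors, the initial $P$, and $(s_\circ^j/\sqrt{V_{\circ\circ}})_j$. Except with probability $O(M^2e^{-\sqrt M/2})$, all their entries have magnitude at most $M^{1/4}$. Since $Na_0=O(\sqrt M)$, Lemma 5 then implies (12) for every reading. By Section B.2, all readings are accurate outside a further event of probability $O(M^4e^{-M/8})$.

Let $K=1+\mathbb Ee^{4|g|}$ for $g\sim\mathcal N(0,1)$. Markov's inequality for the fourth central moment shows that

$$\sum_je^{4|z_j^{\rm old}|}\le KM \tag{13}$$

fails in a given step with probability $O(M^{-2})$. There are $N=O(M)$ steps. For large $M_0$, all these exceptional events together have probability at most $0.1$.

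**Step 2: Consequences of accuracy.** An accurate reading determines $\log\Phi_\beta$ to within $2\beta\iota$. Since $\beta\le4\log M$, for large $M_0$ accurate readings have three consequences:

- A doubling of $\beta$ does not increase $\Phi_\beta(P)$.
- After item 1, $\Phi_{2\beta}(P)\ge\Phi_\beta(P)/2$.
- The sign chosen in item 3 minimizes $\Phi_\beta(P-az)$ up to a factor $e^{a_0^2/2}$.

**Step 3: Drift.** Let $E_k$ be the event that item 2 of step $k$ is reached, all earlier readings are accurate, and (13) holds in steps $1,\dots,k$. Condition on the history just before that item, on the event $E_k$. Put

$$w_j=e^{\beta(P_j+1)},\qquad \Psi_k=\sum_jw_j.$$

Then $\|w\|_2^2\ge\Psi_k/2$ by Step 2, and $\Psi_k\le\sqrt M\|w\|_2$ by Cauchy–Schwarz.

For $a_0\le1$ we have $e^{\pm a_0x}\le1\pm a_0x+a_0^2e^{2|x|}$. Therefore

$$\min_{a=\pm a_0/\beta}\Phi_\beta(P-az)\le\Psi_k-a_0|\langle w,z\rangle|+a_0^2\sum_jw_je^{2|z_j|}.$$

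Here $z=(z^{\rm old}+\zeta')/\sqrt2$ with a fresh standard Gaussian vector $\zeta'$. Shifting a centered Gaussian variable cannot decrease its mean absolute value, so $\mathbb E|\langle w,z\rangle|\ge\|w\|_2/\sqrt\pi\ge\|w\|_2/2$.

By (13) and Cauchy–Schwarz, $\mathbb E\sum_jw_je^{2|z_j|}\le C_1\sqrt M\|w\|_2$, where $C_1=\sqrt K\,\mathbb Ee^{2|g|}$. Taking $c_1\le1/(8C_1)$ gives

$$\mathbb E\min_a\Phi_\beta(P-az)\le\Psi_k-\tfrac38a_0\|w\|_2 .$$

The fresh noise in the move of item 3 multiplies the conditional mean of the potential by exactly $e^{a_0^2/2}$. On $E_{k+1}$, the choice of sign costs at most another such factor, and the subsequent doublings cost nothing. Since $e^{a_0^2}\le1+2a_0^2$ and $2a_0^2\Psi_k\le2c_1a_0\|w\|_2$,

$$\mathbb E[\Psi_{k+1}\mathbf 1_{E_{k+1}}]\le e^{a_0^2}\bigl(\Psi_k-\tfrac38a_0\|w\|_2\bigr)\le\Psi_k-\tfrac14a_0\|w\|_2\le\Psi_k-\tfrac16a_0\sqrt{\Psi_k}.$$

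By Jensen's inequality, still conditionally on the history,

$$\mathbb E\bigl[\sqrt{\Psi_{k+1}}\,\mathbf 1_{E_{k+1}}\bigr]\le\sqrt{\Psi_k}-a_0/12 .$$

**Step 4: Summation.** Take $E_{N+1}=\emptyset$. The initial potential has mean $me^{3/2}$, so $\mathbb E[\sqrt{\Psi_1}\mathbf 1_{E_1}]\le3\sqrt M$. The events $E_k$ decrease with $k$. Summing the drift inequalities gives

$$\frac{a_0N}{12}\,\mathbb P(E_N)\le3\sqrt M,$$

so $\mathbb P(E_N)\le0.1$. Outside $E_N$ and the exceptional events, the procedure stopped on an accurate reading. Then $\max_jP_j\le-1/2+2\iota\le-1/4$. ∎

### B.4 Proof of Theorem 2

**The final phase.** Calibration, moves and readings take at most $\lceil T/4\rceil+12d\sqrt T+9NM^6$ rounds. This is at most $T/2$ when $T\ge d^C$. Once the procedure stops or completes $N$ steps, the environment offers $\{0,e_0\}$ in all remaining rounds.

On the event of Lemma 6, equations (10) and (11), with $\sigma\ge\sqrt\lambda$, give

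$$q\,\langle e_0,\theta^j\rangle\le0.05\lambda-\lambda/4<0\qquad\text{for every }j.$$

The learner plays $0$, which leaves $V$, $\hat\theta$ and every $s^j$ unchanged. It therefore loses $1/2$ in each of at least $T/2$ rounds.

**Replacing probes by real rounds.** Implement a probe $v$ by offering $\{0,\varepsilon v\}$ and recording whether $\varepsilon v$ is played. The environment continues to compute with its ideal matrices. It is then a deterministic function of a binary history of length at most $T$. Only finitely many vectors $v$ can occur, so all arms lie in the unit ball for small $\varepsilon$.

Run the real and ideal processes on the same variables $g^j$, $\xi_t^j$ and $J_t$. Fix a binary history, and consider the scores $\langle v,\theta^j\rangle$ and $\langle e_0,\theta^j\rangle$ computed along it. Each ideal score is a nondegenerate Gaussian variable, because of the prior term. The corresponding real score converges to it as $\varepsilon\to0$.

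There are finitely many histories. So almost surely, all these pairs of scores have equal signs for all sufficiently small $\varepsilon$. We can therefore fix $\varepsilon>0$ such that the two processes make the same choices in all $T$ rounds with probability at least $0.95$. The real regret is then at least $T/4$ with probability at least $3/4$.

**Adaptivity.** Record each doubling of $\beta$ and each chosen sign, in order. The result is a word of length at most $2N$ over three letters. This word determines the whole sequence of arm sets, since the probes within a reading do not depend on that reading's answers. The adaptivity is at most $(2N+1)\log3\le Cm$. ∎

## Appendix C. Proof of Proposition 3

Rewards are noiseless throughout. For small $c$, at least one of the following three cases applies.

**Case 1: $m\le d/8$.** This is the argument of [8]. Let the arm set be the unit ball and let $\theta^*=e_1$. Almost surely every $\theta_t^j$ is nonzero. By induction, all models and played arms stay in $\mathrm{span}(g^1,\dots,g^m)$.

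The squared length of the projection of $e_1$ onto this span has mean $m/d\le1/8$. With probability at least $1/2$, that length is at most $1/2$, and the regret is at least $T/2$.

In the other two cases, use the arm set $\{0,e_1\}$ and $\theta^*=T^{-1/4}e_1$. Let $R^j(n)$ be the first coordinate of $s^j$ after $n$ plays of $e_1$. These can be realized as independent Gaussian random walks with variance $\lambda+n$.

Member $j$ prefers $0$ if $nT^{-1/4}+\sigma R^j(n)<0$. Suppose that for some $n\le\sqrt T$,

$$R^j(n)<-\sqrt n\quad\text{for every }j. \tag{14}$$

Since $\sigma\ge1$, the arm $e_1$ is then played at most $n$ times, and the regret is at least $T^{3/4}/2$.

**Case 2: $m<\log_2(1/\delta)$.** Event (14) holds at $n=0$ with probability $2^{-m}>\delta$.

**Case 3: $m\le\frac1{14}\log\log T$.** Put $\ell=\lceil\log T\rceil$ and $n_k=\lceil\lambda\rceil\ell^k$. Let $k_0$ be the last index with $n_k\le\sqrt T$. Since $\lambda\le T^{2/5}$, we have $k_0\ge c\log T/\log\log T$.

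For $1\le k\le k_0$, the increments $R^j(n_k)-R^j(n_{k-1})$ are independent and have variance at least $n_k/2$. Each is below $-2\sqrt{n_k}$ with probability at least $e^{-7}$. Also $\mathbb P(R^j(n_{k-1})>\sqrt{n_k})\le e^{-\ell/4}$. So (14) holds at some $n_k$ with probability at least

$$1-\exp(-k_0e^{-7m})-mk_0e^{-\ell/4}.$$

This tends to one as $T\to\infty$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 7 (Theorem 1 of [1]).** *Let $x_r\in\mathbb R^d$ be predictable, and let $\epsilon_r$ be adapted and conditionally $1$-sub-Gaussian. Let $U\succ0$ be deterministic and put $G_t=U+\sum_{r\le t}x_rx_r^\top$. With probability at least $1-p$, for all $t$,*

$$\Bigl\|\sum_{r\le t}\epsilon_rx_r\Bigr\|_{G_t^{-1}}^2\le\log\frac{\det G_t}{\det U}+2\log\frac1p .$$

**Lemma 8 (Lemmas 10 and 11 of [1]).** *Let $\|x_t\|_2\le1$, $\lambda\ge1$ and $G_t=\lambda I+\sum_{r=1}^tx_rx_r^\top$. Then*

$$\sum_{t=1}^T\|x_t\|_{G_{t-1}^{-1}}^2\le2\log\frac{\det G_T}{\det G_0}\le2d\log(1+T).$$
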